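# A CHARACTERIZATION OF PRODUCT LIMIT ESTIMATES ON FINITE SAMPLE SPACES

Claude

*Autonomous unpublished manuscript*

A sample of size $N$ is drawn from a distribution on a finite set, and the cell probabilities are estimated under squared error loss. Suppose the model is a relatively closed subset of the open simplex and is a smooth manifold near at least one of its points. We show that the maximum likelihood estimate is inadmissible for all large $N$ unless the model describes independent coin tosses whose outcomes are missing at random. In that case the estimate has product limit form, and a version of it is admissible for every $N$. Locally, these are the only smooth models in which a posterior mean can stay within $o(1/N)$ of the mode, uniformly over the nearby sample frequencies. With no smoothness assumption, they also yield all exchangeable urn processes with finitely many colors in which each color always has positive probability. An application to censored data and a numerical example are given.

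*Key words and phrases.* Admissibility, product limit estimate, modal estimation, prior sample size, exchangeable urn process, censored data.

## 1. Introduction and summary

Suppose $N$ independent observations fall into $m\ge2$ cells with unknown probabilities $p=(p_1,\dots,p_m)$, producing counts $n=(n_1,\dots,n_m)$. A cell may be any kind of record, such as a death or a withdrawal at a given time. It is known that $p$ lies in a nonempty Borel subset $M$ of the open simplex $\Delta$. The loss of an estimate $\delta$, which need not lie in $M$, is $\|\delta-p\|^2$.

Two estimates are natural. One is the posterior mean $\delta_\pi(n)$ for a prior $\pi$ on $M$. The other maximizes $\prod p_i^{n_i+a_i}$ over $M$, where $a\ge0$ is a fixed "prior sample." We call it a *modal estimate*, and impose no condition on it at samples for which some $n_i+a_i$ is zero. For $a=0$ it is the maximum likelihood estimate.

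Ferguson and Phadia [5] met three coincidences in their study of right censored data with a Dirichlet prior. The prior behaves like a sample. As the size of that sample decreases to zero, the Bayes estimate becomes the product limit estimate of Kaplan and Meier [10]. Finally, the posterior mean equals the modal estimate of Ramsey [13]. They showed that the first two properties can fail for other priors, and that the third can fail under two-sided censoring. Their examples do not tell us whether a different prior would restore the coincidences, or which other problems possess them.

We answer these questions for finite sample spaces. The answer is the class of *product limit models* of Section 2. Section 3 characterizes their estimates by a system of differential equations. From this we obtain three results.

1. For a positive rational $a$ and a prior giving positive mass to $\Delta$, the posterior mean depends only on the proportions in $n+a$ if and only if the prior consists of independent beta distributions, determined by $a$, on a product limit model (Section 4).
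2. Near a smooth point at which $M$ does not agree with a product limit model, the mean and the mode differ by at least $c/N$ at some sample. This holds for all large $N$ and all priors, even priors depending on $N$ (Section 5).
3. If $M$ is closed in $\Delta$ and has a smooth point, some modal estimate is admissible for infinitely many $N$ if and only if $M$ is a product limit model (Section 6).

Section 7 applies the last result to censoring schemes.

The first result extends to any finite number of colors the nondegenerate part of a theorem of Hill, Lane and Sudderth [7] on two-color urns. The third supplies a converse to admissibility theorems of the kind proved by Brown [1] and by Meeden, Ghosh, Srinivasan and Vardeman [12]. Sackrowitz and Strawderman [16] proved inadmissibility in the particular case of ordered binomial parameters.

Agreement of mean and mode is familiar for the mean parameter of an exponential family [2], and has been studied asymptotically in [6] and, for incomplete data, in [9]. Komaki [11] improves plug-in estimates to second order by moving them in a direction given by the curvature of the model. That direction vanishes for the linear models of Section 7. Huh [8] and Duarte, Marigliano and Sturmfels [4] describe the models whose maximum likelihood estimate is a rational function. Formula (3.2) below is a special case of their Horn uniformization, but we do not assume rationality.

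We write $u(A)=\sum_{i\in A}u_i$, $|u|=\sum_i u_i$ and $p^u=\prod p_i^{u_i}$. The unit vectors are $e_i$, the indicator vector of $A$ is $1_A$, and logarithms of vectors are taken coordinatewise. Smooth means infinitely differentiable.

## 2. Product limit models

DEFINITION 1. Let $(A_s,B_s)$, $s=1,\dots,d$, be pairs of disjoint nonempty sets of cells, with $d=0$ allowed, and let $\lambda_i>0$. Suppose that the polynomials

$$\varphi_i(\theta)=\lambda_i\prod_{s:\,i\in A_s}\theta_s\prod_{s:\,i\in B_s}(1-\theta_s) \tag{2.1}$$

sum to one identically. Then $\{\varphi(\theta):\theta\in(0,1)^d\}$ is a *product limit model*. Its *product limit estimate* is $\varphi(\hat\theta(u))$, where

$$\hat\theta_s(u)=u(A_s)/u(A_s\cup B_s),\qquad u>0. \tag{2.2}$$

Such a model is realized by tossing $d$ independent coins with probabilities $\theta_s$ and, when the outcome is $x\in\{0,1\}^d$, reporting cell $i$ with probability $\varphi_i(x)$. A report in $A_s$ reveals that $x_s=1$, and a report in $B_s$ that $x_s=0$. The probability of a report does not depend on the coins it conceals, so these are missing at random in the sense of Rubin [15].

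Differentiation of $\sum\varphi_i=1$ gives $\hat\theta(\varphi(\theta))=\theta$. Hence the model is a connected analytic manifold of dimension $d$. It is closed in $\Delta$, being the set of fixed points of $\varphi\circ\hat\theta$. Since

$$\varphi(\theta)^u=\lambda^u\prod_s\theta_s^{u(A_s)}(1-\theta_s)^{u(B_s)},$$

the product limit estimate is the unique maximizer of $p^u$ over the model. Moreover, by the beta integral,

$$T_0(u)=\int\varphi(\theta)^u\prod_s\frac{d\theta_s}{\theta_s(1-\theta_s)} \quad\text{satisfies}\quad \frac{T_0(u+e_i)}{T_0(u)}=\varphi_i(\hat\theta(u)). \tag{2.3}$$

Thus, if $a>0$ and the $\theta_s$ have independent $\mathrm{Beta}(a(A_s),a(B_s))$ priors, the posterior mean and the modal estimate both equal $\varphi(\hat\theta(n+a))$.

REMARK 1. For right censored lifetimes on a finite grid, with a known censoring law, $\theta_s$ is the hazard at the $s$th time. The set $A_s$ records a death at that time, and $B_s$ consists of the records showing survival beyond it. In the terminology of [5], an exclusive censoring at that time belongs to $B_s$ and an inclusive one does not. Other examples are the full simplex and discrete Bayesian networks without hidden variables.

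REMARK 2. The coins need not be inspected one after another. In the model

$$\theta_1\theta_2\theta_3,\quad(1-\theta_1)(1-\theta_2)(1-\theta_3),\quad\theta_1(1-\theta_2),\quad\theta_2(1-\theta_3),\quad\theta_3(1-\theta_1),$$

no coin is revealed by all five reports. The existence of nonsequential mechanisms was pointed out by Robins and Gill [14].

## 3. A differential characterization

THEOREM 1. *Let $f$ be a smooth map into $\Delta$, homogeneous of degree zero, defined on a nonempty open convex cone in $(0,\infty)^m$. Suppose that $g=\log f$ satisfies*

$$\partial_jg_i=\partial_ig_j,\qquad \partial_j^2g_i=\partial_i^2g_j\qquad\text{for all }i,j. \tag{3.1}$$

*Then $f$ is the restriction of a product limit estimate.*

Two lemmas are needed. The letters $A,B,D,S$ denote nonempty sets of cells.

LEMMA 1. *Under these hypotheses there are constants $\lambda_i>0$ and $\varepsilon_A$ such that*

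$$f_i(u)=\lambda_i\prod_{A\ni i}u(A)^{\varepsilon_A},\qquad \sum_{A\ni i}\varepsilon_A=0. \tag{3.2}$$

PROOF. The function $H=u\cdot g$ is homogeneous of degree one, has gradient $g$, and satisfies $\partial_i^2\partial_jH=\partial_i\partial_j^2H$. Consequently a partial derivative of $H$ depends only on its order $k$ and on the set $S$ of variables that occur in it. Denote it by $H^k_S$, and put

$$E_A=\sum_{S\supseteq A}(-1)^{\#(S\setminus A)}H^m_S,\qquad\text{so that}\qquad H^m_S=\sum_{A\supseteq S}E_A .$$

We have $\partial_jH^m_S=H^{m+1}_{S\cup\{j\}}$. If $j\notin A$, the terms of $\partial_jE_A$ cancel in pairs. If $j\in A$, then $\partial_jE_A$ does not depend on $j$. Since $E_A$ is homogeneous of degree $1-m$, Euler's relation shows that $u(A)^{m-1}E_A$ is constant.

The $m$th derivative of $x\log x$ is a nonzero multiple of $x^{1-m}$. We may therefore choose the $\varepsilon_A$ so that $H-\sum_A\varepsilon_Au(A)\log u(A)$ has all its $m$th derivatives zero. This difference is a polynomial whose second derivatives are homogeneous of degree $-1$, so it is affine. Differentiation gives the first formula in (3.2), and homogeneity of $f$ gives the second. ∎

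By analyticity, the functions (3.2) sum to one on all of $(0,\infty)^m$. The Jacobian matrix of $\log f$ is

$$G(u)=\sum_A\varepsilon_A\,1_A1_A^{\mathsf T}/u(A).$$

For every $A$, define $c_A(u)=\sum_{i\in A}f_i(u)/u(A)>0$.

LEMMA 2. *Let $f$ be any function of the form (3.2) with $\sum f_i=1$ on $(0,\infty)^m$.*

(a) *For every $u$, $\sum_A\varepsilon_A=\operatorname{rank}G(u)$.*

(b) *Unless all $\varepsilon_A$ vanish, there are disjoint sets $A$ and $B$ for which $c_A$ and $c_B$ are the same function.*

PROOF. Differentiating $\sum f_i=1$ gives $Gf=0$. Hence $f$ is constant along the integral curves of the vector field $f$, which means that

$$f(u+tf(u))=f(u),\qquad t\ge0.$$

Let $P=\operatorname{diag}f(u)$. Taking logarithms and differentiating in $u$, we find

$$G(u+tf(u))\,(I+tPG(u))=G(u).$$

Put $W=P^{1/2}G(u)P^{1/2}$ and $v_A=P^{1/2}1_A$. For small $t$ the last equation becomes

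$$\sum_A\frac{\varepsilon_Av_Av_A^{\mathsf T}}{u(A)(1+tc_A)}=W(I+tW)^{-1}=\sum_{c\ne0}\frac{c\,\Pi_c}{1+tc},$$

where $\Pi_c$ is the orthogonal projection on the kernel of $W-cI$. The functions $1/(1+tc)$ are linearly independent. Therefore, for every $c\neq0$,

$$\sum_{A:\,c_A(u)=c}\varepsilon_Av_Av_A^{\mathsf T}/u(A)=c\,\Pi_c . \tag{3.3}$$

Since $\|v_A\|^2=c_Au(A)$, taking traces, dividing by $c$ and summing over $c$ proves (a).

For (b), choose $D$ with $\varepsilon_D<0$, as is possible by (3.2). Let $\mathcal C$ be the class of sets $A$ with $c_A\equiv c_D$. The $c_A$ are analytic, so for a dense set of $u$ no set outside $\mathcal C$ has $c_A(u)=c_D(u)$. By (3.3) and continuity,

$$\sum_{A\in\mathcal C}\varepsilon_A1_A1_A^{\mathsf T}/u(A)$$

is nonnegative definite for all $u>0$. Evaluate this quadratic form at $1_D$, with $u_i=\tau$ on $D$ and $u_i=1$ elsewhere. Multiplying by $\tau$ and letting $\tau\to0$ gives

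$$\sum_{A\in\mathcal C,\ A\subseteq D}\varepsilon_A\,\#A\ge0 .$$

Thus $\mathcal C$ contains a proper subset $A$ of $D$. By subtraction, $B=D\setminus A$ also has $c_B\equiv c_D$. ∎

PROOF OF THE THEOREM. Suppose that $\varepsilon\ne0$. Take $A,B$ from Lemma 2, and let $D=A\cup B$ and $c=c_A=c_B$. Define

$$f_i'=f_i\,\frac{u(D)}{2u(A)}\quad(i\in A),\qquad f_i'=f_i\,\frac{u(D)}{2u(B)}\quad(i\in B),\qquad f_i'=f_i\quad(i\notin D).$$

Both $f$ and $f'$ give total mass $c\,u(D)$ to $D$, so $\sum f'_i=1$. Also $f'$ has the form (3.2), with $\varepsilon_A$ and $\varepsilon_B$ lowered by one and $\varepsilon_D$ raised by one. The sum of the exponents has dropped by one.

By Lemma 2(a) this sum is always a nonnegative integer. The operation can be repeated as long as any exponent is nonzero, so it ends with all exponents zero after exactly $d=\operatorname{rank}G$ steps. If $(A_s,B_s)$ are the pairs used, then $f=\varphi\circ\hat\theta$ with $\varphi$ and $\hat\theta$ given by (2.1) and (2.2).

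The Jacobian of $f$ has rank $d$, so that of $\hat\theta$ has rank $d$ and the range of $\hat\theta$ has interior points. The polynomial $\sum\varphi_i-1$ vanishes there, and hence identically. ∎

## 4. Priors that act as a sample

In this section no model is specified in advance, and no regularity is assumed.

THEOREM 2. *Let $\pi$ be a prior on the closed simplex with $\pi(\Delta)>0$, and let $a$ be a vector of positive rationals. The following are equivalent.*

(a) *For all $n$, $\delta_\pi(n)$ depends only on $(n+a)/|n+a|$.*

(b) *There is a set $M$ over which, for every $n$, $\delta_\pi(n)$ is the unique maximizer of $p^{n+a}$.*

(c) *For some product limit model, $\pi$ is the distribution of $\varphi(\theta)$ when the $\theta_s$ are independent $\mathrm{Beta}(a(A_s),a(B_s))$ variables.*

PROOF. Section 2 shows that (c) implies (b), and (b) clearly implies (a). Assume (a). The function $T(u)=\int_\Delta p^{u-a}\,d\pi$ is bounded and analytic for $\operatorname{Re}u>a$. Put $h_i(u)=T(u+e_i)/T(u)$ for real $u>a$, so that $h(n+a)=\delta_\pi(n)$ when $n>0$.

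Let $\mathcal K$ be the set of positive integers congruent to one modulo a common denominator of the $a_i$. For $k\in\mathcal K$, (a) shows that

$$T(ku+e_i)T(u)-T(ku)T(u+e_i)$$

vanishes whenever $u-a$ has positive integer coordinates. A bounded analytic function on the right half-plane that vanishes at the positive integers is zero. Applying this to one coordinate at a time, we get $h(ku)=h(u)$ for all $u>a$.

We may therefore define $f(u)=h(ku)$ for $u>0$, using any $k\in\mathcal K$ with $ku>a$. This map into $\Delta$ is analytic. It is invariant under multiplication by ratios of members of $\mathcal K$, which are dense in $(0,\infty)$, so it is homogeneous of degree zero.

Both $f_i(u)f_j(u+e_i)$ and $f_j(u)f_i(u+e_j)$ equal $T(u+e_i+e_j)/T(u)$ for $u>a$. Replacing $u$ by $u/t$ gives, for $g=\log f$ and small $t>0$,

$$g_j(u+te_i)-g_j(u)=g_i(u+te_j)-g_i(u).$$

The terms of orders $t$ and $t^2$ are (3.1). Thus $f$ is a product limit estimate.

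By (a), $\delta_\pi(n)=f(n+a)$ even when some counts are zero. The posterior means determine all moments of a prior, so (2.3) gives (c). ∎

COROLLARY. *An urn initially holds $a_i\ge1$ balls of color $i$, for $i=1,\dots,m$. At each step a ball is added, its color being $i$ with probability $f_i(x)>0$, where $x$ is the vector of current proportions. The sequence of colors is exchangeable if and only if $f$ agrees at the rational points of $\Delta$ with a product limit estimate.*

This follows from de Finetti's theorem, since every rational point of $\Delta$ can be reached. For two colors, the cases $d=0$ and $d=1$ are the independent and Pólya sequences of [7].

## 5. The distance between the mean and the mode

Call $p_0\in M$ a *smooth point* if $M$ is a smooth embedded submanifold near $p_0$, of dimension $d\ge0$ say. Put

$$H(u)=\sup_{p\in M}u\cdot\log p .$$

For $u/|u|$ near $p_0$ the supremum is attained at a unique point $\hat p(u)$, which is near $p_0$ and depends smoothly on $u$. This follows from the information inequality and the implicit function theorem. Write $g=\nabla H=\log\hat p$, and let $G$ be the Hessian of $H$. As before, $G\hat p=0$.

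In a chart $\theta\mapsto p(\theta)$, let $\Sigma$ be the $m\times d$ Jacobian of $\log p(\theta)$, and let $J$ be the Hessian of $-u\cdot\log p(\theta)$, both at the maximizer. Differentiating the likelihood equation gives

$$G=\Sigma J^{-1}\Sigma^{\mathsf T}. \tag{5.1}$$

THEOREM 3. *Let $p_0$ be a smooth point of $M$, and let $a\ge0$. Either $M$ coincides near $p_0$ with a product limit model, or the following holds. For every sufficiently small neighborhood $U$ of $p_0$ there is $c>0$ such that, for all large $N$ and all priors $\pi$ on $M$,*

$$\max_{|n|=N,\ n/N\in U}\|\delta_\pi(n)-\hat p(n+a)\|\ge c/N .$$

PROOF. Suppose that the maximum is $o(1/N)$ for priors $\pi_N$, along some sequence of $N$. Write $\nu=n+a$, $K=|\nu|$ and $T(\nu)=\int p^{\nu-a}d\pi_N$. After shrinking $U$ to a convex neighborhood, we have

$$\log T(\nu+e_i)-\log T(\nu)=g_i(\nu)+o(1/K) \tag{5.2}$$

uniformly for $\nu/K\in U$. Let $\eta_i=G_{ii}$. We shall show that the form $\sum\eta_i\,du_i$ is closed, which is the second equation of (3.1).

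*Step 1.* Let $R=\log T-H$ and $\nu'=\nu+e_i-e_j$. Apply (5.2) at $\nu$ and at $\nu'$, noting that $\nu+e_i=\nu'+e_j$. Since $H(\nu+e_i)-H(\nu)=g_i(\nu)+\frac12\eta_i(\nu)+O(K^{-2})$, we obtain

$$R(\nu')-R(\nu)=-\frac{\eta_i(\nu/K)-\eta_j(\nu/K)}{2K}+o(1/K). \tag{5.3}$$

Take a parallelogram in $U$ with sides parallel to vectors $e_i-e_j$, and sum (5.3) around approximating lattice loops of $O(K)$ steps. In the limit, the integral of $\sum\eta_i\,du_i$ around the parallelogram is zero. Hence the restriction of this form to $U\subset\Delta$ is closed.

*Step 2.* Fix $u\in U$ and let $\nu/K\to u$. Consider

$$\xi=\sqrt K\,(\log p-g(\nu))$$

under the posterior given $n$. Let $w$ be an integer vector with $\sum w_i=0$ and $\|w\|=O(\sqrt K)$. By (5.3), $R(\nu+w)-R(\nu)\to0$. Therefore

$$E\,e^{w\cdot\xi/\sqrt K}=\frac{T(\nu+w)}{T(\nu)}e^{-w\cdot g(\nu)}=\exp\Big\{\frac{w^{\mathsf T}G(u)w}{2K}+o(1)\Big\}. \tag{5.4}$$

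Both $p$ and $\hat p(\nu)$ sum to one, so $\min\xi_i\le0\le\max\xi_i$. Thus $\max|\xi_i|\le\max_{i,j}(\xi_i-\xi_j)$, and (5.4) shows that every exponential moment of $\|\xi\|$ is bounded. It also shows that $t\cdot\xi$ is asymptotically normal with mean zero and variance $t^{\mathsf T}G(u)t$ whenever $\sum t_i=0$.

The identity $\sum\hat p_i(\nu)e^{\xi_i/\sqrt K}=1$ gives $\hat p(u)\cdot\xi\to0$ in probability. Since $G\hat p=0$, we conclude that $\xi$ converges to $\mathcal N(0,G(u))$ in distribution, together with all its moments.

*Step 3.* We evaluate the limit of $-\sqrt K\,E[(\nu/K)\cdot\xi]$ in two ways. By (5.2),

$$1+o(1/K)=E\,e^{\xi_i/\sqrt K}=1+\frac{E\xi_i}{\sqrt K}+\frac{E\xi_i^2}{2K}+O(K^{-3/2}).$$

Hence $\sqrt K\,E\xi_i\to-\eta_i(u)/2$, and the limit is $u\cdot\eta(u)/2$.

On the other hand, the posterior is carried by $M$. Evaluate $\Sigma$ and $J$ at $\nu/K$, and put $L=(\Sigma^{\mathsf T}\Sigma)^{-1}\Sigma^{\mathsf T}$. For $p\in M$ and $x=\log p-g(\nu)$,

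$$-(\nu/K)\cdot x=\tfrac12(Lx)^{\mathsf T}J(Lx)+O(\|x\|^3).$$

For small $x$ this is Taylor's formula at the maximizer, and for $x$ bounded away from zero it is trivial. Multiply by $K$ and take expectations. By Step 2 and (5.1), the limit is $\frac12\operatorname{tr}(JLGL^{\mathsf T})=d/2$. Thus

$$u\cdot\eta(u)=d. \tag{5.5}$$

*Step 4.* The form $\sum(\eta_i(u)-d/|u|)\,du_i$ is invariant under dilations, and by (5.5) it vanishes in the radial direction. It is therefore the pullback, under $u\mapsto u/|u|$, of its restriction to $U$. By Step 1 it is closed, and so $\partial_j\eta_i=\partial_i\eta_j$.

Theorem 1 now shows that $\hat p$ is a product limit estimate on the cone over $U$. A point of $U$ lies in $M$ exactly when it is fixed by $\hat p$, and the same test decides membership in the product limit model. The two models therefore coincide in $U$. ∎

REMARK 3. The quantity in Step 3 is half the "effective number of parameters" of [17]. Equation (5.5) equates its two usual approximations at every nearby frequency vector, including those outside the model.

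## 6. Admissibility

THEOREM 4. *Let $M$ be closed in $\Delta$ and have a smooth point, and let $a\ge0$.*

(a) *If $M$ is a product limit model, then $\varphi(\hat\theta(n+a))$, with $0/0$ read as $1/2$, is admissible for every $N$.*

(b) *If $M$ is not a product limit model, there is $N_0$ such that every modal estimate is inadmissible for every $N\ge N_0$.*

Every nonempty set defined by polynomial equations and inequalities has a smooth point. The theorem thus allows order restrictions, boundaries and singularities.

We use a standard complete class result; compare Brown [1]. A proof is included for convenience.

LEMMA 3. *For fixed $N$, an estimate is admissible if and only if it is a limit of posterior means for priors on $M$. These priors may be taken to have finite support.*

PROOF. Suppose $\delta_{\pi_k}\to\delta$, and let $\delta'\neq\delta$. The difference between the Bayes risks of $\delta'$ and $\delta$ under $\pi_k$ is a combination, with positive weights, of

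$$\|\delta'(n)-\delta_{\pi_k}(n)\|^2-\|\delta(n)-\delta_{\pi_k}(n)\|^2$$

over the finitely many $n$ at which $\delta'\ne\delta$. It is eventually positive, so $\delta'$ cannot dominate $\delta$.

Conversely, for priors with finite support put $\mu(n)=\int P_p(n)\,d\pi$ and $b(n)=\int P_p(n)(p-\delta(n))\,d\pi$. The arrays $(\mu,b)$ form a convex set. If $\delta$ is not a limit of the corresponding posterior means, this set misses the open convex cone $\{\|b(n)\|<\epsilon\mu(n)\text{ for all }n\}$ for some $\epsilon>0$. A separating functional $\sum_n[\alpha(n)\mu(n)+v(n)\cdot b(n)]$, nonpositive on the cone, has $\alpha(n)\le-\epsilon\|v(n)\|$. Evaluating it at point masses shows that $v\ne0$ and

$$\sum_nP_p(n)\,v(n)\cdot(p-\delta(n))\ge\epsilon\sum_nP_p(n)\|v(n)\|\qquad(p\in M).$$

For small $\tau>0$, the estimate $\delta+\tau v$ then has smaller risk everywhere. ∎

PROOF OF THE THEOREM. For (a), use independent $\mathrm{Beta}(a(A_s)+\epsilon,\,a(B_s)+\epsilon)$ priors and let $\epsilon\to0$.

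For (b), suppose that modal estimates $\delta$ are admissible for infinitely many $N$. By Lemma 3 and Theorem 3, $M$ agrees near its smooth point with a product limit model $M_0$. Let $H$ and $H_0$ be the maximized log likelihoods of the two models. They are convex, and the logarithm of any maximizer is a subgradient. Let $V$ be the set of points of $\Delta$ near which $H=H_0$. This set is open and nonempty, and on it the two models have the same unique maximizer.

It suffices to prove that $V=\Delta$, because a point $p$ belongs to $M$ exactly when $H(p)=p\cdot\log p$, and likewise for $M_0$. Any two points of $\Delta$ are joined by a chain of segments parallel to vectors $e=e_i-e_j$. We therefore need only prove the following claim.

*If $u\in\Delta$ and $u-\tau e\in V$ for all small $\tau>0$, then $u\in V$.*

Regard $\delta$ as a function of $\nu=n+a$, let $K=|\nu|$, and put $\rho(\nu)=\delta_i(\nu)/\delta_j(\nu+e)$. Define $\rho_0$ in the same way from the product limit estimate. For a posterior mean, $\rho(\nu)=T(\nu+e)/T(\nu)$, and by (2.3) the same holds for $\rho_0$ and $T_0$.

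Take a closed ball in $\Delta$ centered at $u$. The maximizers for frequencies in this ball lie in a compact subset of $\Delta$. Hence there is $C\ge1$ such that, for large $N$, any two values of $\rho$ or $\rho_0$ there have ratio at most $C$. Set $\gamma=1/(8C^3)$ and choose an integer $b\ge3/\gamma$.

Let $\epsilon>0$ be small and $z=u-\epsilon e/2$. For $z'$ sufficiently near $z$, the segment from $z'-2\epsilon e$ to $z'$ lies in $V$. Let $\nu/K\to z'$ and $k=\lfloor\epsilon K\rfloor$. We choose $\epsilon$ so small that, for large $N$ and $|h|\le bk+1$, the points $(\nu+he)/K$ stay in the ball and $\rho_0(\nu+he)/\rho_0(\nu)$ lies between $1/(1+\gamma)$ and $1+\gamma$.

Consider $Y=\rho_0(\nu)p_j/p_i$. Along the priors supplied by Lemma 3, with $N$ fixed, its posterior moments given $n$ converge to

$$EY^{l}=\prod_{h=1}^{l}\frac{\rho_0(\nu)}{\rho(\nu-he)},\qquad EY^{-l}=\prod_{h=0}^{l-1}\frac{\rho(\nu+he)}{\rho_0(\nu)},\qquad 0\le l\le bk . \tag{6.1}$$

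We use $E$ for these limits, which inherit the moment inequalities below. Let $E_0$ denote expectation under the normalized integrand of $T_0(\nu)$. Its moments are given by (6.1) with $\rho_0$ in place of $\rho$. By the choice of $z'$, $EY^l=E_0Y^l$ for $0\le l\le2k$.

For $y>0$ we have

$$(1-y)^{2k}\le\gamma^{2k}\Big\{1+\Big(\frac y{1+\gamma}\Big)^{bk}+\Big(\frac{1-\gamma}y\Big)^{bk}\Big\}.$$

This is clear for $|1-y|\le\gamma$, and outside that interval it follows by comparing logarithmic derivatives. By the choice of $\epsilon$,

$$E(1-Y)^{2k}=E_0(1-Y)^{2k}\le3\gamma^{2k}.$$

For $0\le l\le k$, let $Q$ be the Taylor polynomial of $y^{-l}$ at $y=1$, of degree $k-1$. Then $EQ(Y)=E_0Q(Y)$, and

$$|y^{-l}-Q(y)|\le4^k|1-y|^k(1+y^{-2k}).$$

Under both $E$ and $E_0$, the moment of order $-r$ lies between $C^{-r}$ and $C^r$ for $0\le r\le4k$. The Schwarz inequality therefore gives

$$\Big|\frac{EY^{-l}}{E_0Y^{-l}}-1\Big|\le7\,(4\gamma C^3)^k=7\cdot2^{-k}.$$

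By (6.1), $\rho(\nu+le)/\rho_0(\nu+le)\to1$ uniformly for $0\le l<k$.

Now let $0<\tau<\epsilon$, and suppose $H$ is differentiable at $z'+\tau e$. Maximizers at frequencies tending to this point converge to $\exp\nabla H(z'+\tau e)$. Taking $l=\lfloor\tau K\rfloor$ shows that $e\cdot\nabla H=e\cdot\nabla H_0$ there.

These points fill almost all of a tube running from a neighborhood of $z$ through a neighborhood of $u$. The function $H-H_0$ is locally Lipschitz and vanishes near $z$, so it vanishes near $u$. This proves the claim. ∎

REMARK 4. When $d=1$, each probability in a product limit model is constant or proportional to $\theta$ or to $1-\theta$. Thus the maximum likelihood estimate of the cell probabilities is inadmissible for all large $N$ in the Hardy–Weinberg model, and in the linkage model $(2+\theta,1-\theta,1-\theta,\theta)/4$. No assertion is made about estimating $\theta$ alone.

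## 7. Censored data and a numerical example

Let $X$ take values in a finite set $\mathcal X$, with unknown positive probabilities $r_x$. Let $\mathcal A$ be a family of nonempty subsets of $\mathcal X$ containing all singletons. When $X=x$, a set $A\ni x$ of $\mathcal A$ is reported with known probability $w_A>0$, where $\sum_{A\ni x}w_A=1$. The cells are the members of $\mathcal A$, and $p_A=w_Ar(A)$.

This model is smooth and closed in $\Delta$. Its maximum likelihood estimate is a finite version of that of Turnbull [18]. Lemma 3 holds equally for any one-to-one affine function of $p$, so the loss may be taken to be squared error in $r$, or in its distribution function.

THEOREM 5. *This model is a product limit model if and only if any two members of $\mathcal A$ are nested or disjoint. If two members are neither, the maximum likelihood estimate is inadmissible for all large $N$, and the lower bound of Theorem 3 holds at every point of the model.*

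PROOF. In the nested case, complete $\mathcal A$ to a binary tree of subsets of $\mathcal X$, and take as the $\theta_s$ the conditional probabilities at its forks. This factorization is well known; see [3].

Otherwise there are $A,B\in\mathcal A$ and points $x\in A\setminus B$, $y\in A\cap B$, $z\in B\setminus A$. Suppose the model agrees near some point with a product limit model. Both are connected analytic manifolds closed in $\Delta$, so they are equal. The maximum likelihood estimate is then a rational function of the counts.

Give count $1$ to each of $\{x\},\{y\},\{z\}$ and count $v>0$ to each of $A,B$. Add $\tau$ to every count and let $\tau\to0$. The estimate tends to the unique maximizer of $r_xr_yr_z\{r(A)r(B)\}^v$. This maximizer has $r_x=r_z=t$ and $r_y=1-2t$, where

$$v=\frac{(1-3t)(1-t)}{t(1-2t)}. \tag{7.1}$$

The limit $t$ must be a rational function of $v$, apart from finitely many values. This is impossible, since the right side of (7.1) has degree two. Theorems 3 and 4 give the remaining assertions. ∎

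In particular, the discrepancy found in [5] under two-sided censoring cannot be repaired by changing the prior, once exact observations and overlapping left and right censoring sets can all occur.

For an illustration, let $\mathcal X=\{1,2,3\}$, and allow the censored reports $L=\{1,2\}$ and $R=\{2,3\}$. Let $n$ consist of one exact observation at each point and one report $L$. Table 1 gives the maximum likelihood estimate after a fifth observation is added. Its last row comes from (7.1) with $v=1$.

TABLE 1. *Maximum likelihood estimates for three samples of size five*

| Added report | $r_1$ | $r_2$ | $r_3$ |
|---|---|---|---|
| $\{1\}$ | $8/15$ | $4/15$ | $3/15$ |
| $\{2\}$ | $4/15$ | $8/15$ | $3/15$ |
| $R$ | $(5-\sqrt5)/10$ | $1/\sqrt5$ | $(5-\sqrt5)/10$ |

Take any prior, and let $E$ denote posterior expectation given $n$. For the posterior mean to equal the first row, we must have $E[r_1r(R)]/E[r_1r_2]=7/4$. For it to equal the second, we must have $E[r_2r(R)]/E[r_1r_2]=11/4$. The ratio of the first two entries of the third row is then forced to be $7/11=0.636\ldots$, and the same relation holds for limits of posterior means. The table gives $(\sqrt5-1)/2=0.618\ldots$. By Lemma 3, the maximum likelihood estimate is already inadmissible for $N=5$.

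If the three exact observations are read as a Dirichlet prior sample, the last row is Ramsey's modal estimate for one left and one right censored observation. The corresponding posterior mean is $(7,11,7)/25$, which has exactly the required ratio.
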